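# The Number of Groups and Hyperplanes in a Monotonic Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A monotonic network computes a minimum of maxima of positively weighted hyperplanes. We determine the size such a network needs in order to approximate a smooth target to within $\epsilon$. Suppose that the target has $s\ge3$ continuous derivatives and $D$ inputs. Let $q$ be the largest number of negative eigenvalues of its Hessian, and let $p=D-q$. Near a generic target, the worst-case exponent of $1/\epsilon$ in the number of hyperplanes is $q/2+p/s$, up to an additive term which is bounded independently of the dimension. The groups account for $q/2$ and the hyperplanes within a group for $p/s$. The additive term cannot be removed when $p\geq1$. Thus the network can exploit smoothness of every order in convex directions, but only second-order smoothness in concave directions. We use this result to compare the two possible orders of the maximum and minimum operations.

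## 1 Introduction

Prior knowledge built into a model is useful only if the model can still fit the target with a reasonable number of parameters. The monotonic network (Sill, 1997) builds in monotonicity by taking maxima within groups of positively weighted hyperplanes and then a minimum across the groups. Sill proved universal approximation by a construction which uses on the order of $\epsilon^{-D}$ hyperplanes. He left two questions open. How should the number and size of the groups be chosen, and can knowledge of convexity or concavity help? And when should the maximum and minimum be taken in the opposite order?

Later work established universal approximation for other monotonic architectures (Daniels and Velikova, 2010; Mikulincer and Reichman, 2022). Without sign constraints, a maximum of minima can represent any continuous piecewise-linear function (Ovchinnikov, 2002) and can estimate Lipschitz functions at a nearly optimal rate (Balázs, 2026). For smoother targets, the best general bound known to us is the classical $\epsilon^{-D/2}$, which comes from using tangent planes on a grid. This order is optimal for a single maximum of hyperplanes (Dudley, 1974; Gruber, 1993) and for a maximum of quadratics with a common Hessian (Gaubert, McEneaney and Qu, 2011). Further smoothness of the target does not help those models.

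We show here that it does help the monotonic network. With $q$ concave and $p$ convex directions, about $\epsilon^{-q/2}$ groups of $\epsilon^{-p/s}$ hyperplanes suffice, and no network is substantially smaller in the worst case. The upper and lower exponents differ by an amount bounded in terms of $s$ alone. For convex targets the exponent is therefore $D/s+O_s(1)$. For comparison, $D/s$ is the exponent of the metric entropy (Kolmogorov and Tikhomirov, 1959) and the exponent attained by ReLU networks of logarithmic depth (Yarotsky, 2017). For concave targets the exponent remains $D/2$.

Several ingredients are borrowed. Letting an outer gate guess intermediate values is a standard device for depth-three circuits (Valiant, 1977), where it has been combined with grouping monomials by blocks of variables (Goldreich and Wigderson, 2013). Giving each frequency band its own budget is familiar from the theory of widths (Maiorov, 1975). Comparing perturbations of a target with the number of sign patterns of a model follows (Warren, 1968). The main new step is a construction in which a single group serves all frequency bands at once.

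Section II fixes the notation and deals with the sign constraints. Section III presents the construction, and Section IV proves the lower bounds. In Section V we compare the two orders of maximum and minimum. Section VI discusses what remains open.

## 2 Architecture and Targets

A *group* with $h$ hyperplanes is a function
$$g(x)=\max_{1\le j\le h}\,(w_j\cdot x-t_j),$$
where every entry of every $w_j$ is positive. A *monotonic network* with $K$ groups outputs $\min_k g_k(x)$. Its *size* is the sum of the numbers of hyperplanes in its groups. We write $N(f,\epsilon)$ for the least size of a monotonic network which is within $\epsilon$ of $f$ everywhere on $X=[0,1]^D$.

Fix an integer $s\ge3$. A *target* is a $C^s$ function whose first partial derivatives are positive on $X$. To avoid boundary effects, we take it to be defined on $[-1,2]^D$. A target has *type* $(p,q)$, where $p+q=D$, if its Hessian has at least $p$ positive eigenvalues at every point of $X$ and has $q$ negative eigenvalues at some point of $X$. The signs of the eigenvalues may change from place to place.

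Having a given type is an open condition. Targets which have a type are also dense. Indeed, if $p$ is the least number of positive Hessian eigenvalues of $f$ on $X$, then $f-\gamma|x|^2$ has type $(p,D-p)$ for every small $\gamma>0$.

Throughout, $f_*$ is a target of type $(p,q)$, and $\mathcal F$ is a ball of any sufficiently small positive radius about $f_*$ in the $C^s$ norm. The accuracy $\epsilon$ is sufficiently small. Constants in $O(\cdot)$ and $\lesssim$ may depend on $D$, $s$ and $\mathcal F$, but not on $\epsilon$, on $f\in\mathcal F$, or on the network. In an exponent, $O_s(1)$ denotes a quantity bounded in terms of $s$ alone.

Choose a cube $X'$ slightly larger than $X$, and constants $0<b<b'$, such that every first partial derivative of every $f\in\mathcal F$ lies in $[b,b']$ on $X'$. The following lemma allows us to design groups locally.

**Lemma 2.1** Let $f\in\mathcal F$, let $x_0\in X'$, and let $Q\subset X'$ be a parallelepiped. Let $g$ be a maximum of $h$ affine functions whose gradients are within $b/4$ of $\nabla f(x_0)$. If $g\ge f-e$ on $Q$, then some group with $O(h)$ hyperplanes equals $g$ on $Q$ and is at least $f-e$ on $X'$.

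**Proof:**

Put $w_0=\nabla f(x_0)$ and $W=[b/2,b'+b/2]^D$, and define
$$V(x)=\min_{x'\in Q}\ \max_{w\in W}\ (w-w_0)\cdot(x-x').$$
Since $w_0\in W$, we have $V=0$ on $Q$. By the minimax theorem, $V(x)$ is the maximum of $(w-w_0)\cdot x-t$ over all $(w,t)$ such that $w\in W$ and $t\ge(w-w_0)\cdot y$ for each vertex $y$ of $Q$. This polyhedron does not depend on $x$ and has $O(1)$ vertices. Hence $V$ is a maximum of $O(1)$ affine functions with gradients in $W-w_0$. It follows that $g+V$ is a maximum of $O(h)$ affine functions, all of whose weights are at least $b/4$.

Let $x\in X'$, and let $x'$ attain the minimum defining $V(x)$. There is a $w_1\in[b,b']^D$ with $f(x)-f(x')=w_1\cdot(x-x')$. If $w_2$ is the gradient of a piece of $g$ attaining the maximum at $x'$, then $g(x)-g(x')\ge w_2\cdot(x-x')$. Since $w_0+w_1-w_2\in W$,
$$f(x)-g(x)\le e+(w_1-w_2)\cdot(x-x')\le e+V(x).$$
Thus $g+V$ is the required group. ∎

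## 3 Approximation Capability

**Theorem 3.1** Let $C_s=(14s)^{2s}$. Every $f\in\mathcal F$ is approximated to within $\epsilon$ on $X$ by a monotonic network with
$$O(\epsilon^{-q/2-C_s})\ \text{ groups, each containing }\ O(\epsilon^{-p/s})\ \text{ hyperplanes.}$$

The starting point is that the network can add:
$$\phi_1+\phi_2=\min_t\ \max(2\phi_1-t,\ 2\phi_2+t).$$
Each value of $t$ requires a group, but within a group the numbers of hyperplanes for $\phi_1$ and $\phi_2$ are added rather than multiplied.

For example, take a target in ten variables with positive definite Hessian. On a cube of side $\delta=\epsilon^{1/3}$, it is within $O(\epsilon)$ of an affine function plus two convex quadratics, each in five suitably rotated variables. Each quadratic needs $O((\delta^2/\epsilon)^{5/2})$ tangent planes, and $t$ needs $O(\delta^2/\epsilon)$ values. With Lemma 2.1, the total size is $O(\epsilon^{-4.5})$, whereas a single group needs order $\epsilon^{-5}$.

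This simple method pays its cost anew in every small cube. To prove the theorem, we instead split the target into frequency bands. The smooth bands can be treated on a few large cubes, and the rough bands have small amplitude.

**Patches and slabs.** About a point $x_0\in X$, choose affine coordinates $(u,v)\in\mathbf R^p\times\mathbf R^q$ in which $x_0$ is the origin and the $uu$ block of the Hessian of $f$ at $x_0$ is $2I$. The change of coordinates and its inverse can be taken uniformly bounded. Let $P$ be the second-order Taylor polynomial of $f$ at $x_0$.

The *patch* at $x_0$ is $\Pi=\{|(u,v)|_\infty\le r_0\}$, where $r_0$ is a small constant such that $2\Pi\subset X'$. A bounded number of patches cover $X$. Each patch is covered by $O(\epsilon^{-q/2})$ *slabs*
$$Q=\{|u|_\infty\le r_0,\ |v-v_0|_\infty\le\sqrt\epsilon\},\qquad |v_0|_\infty\le r_0 .$$

Suppose that $\|F-P\|_{C^2(2\Pi)}\le\beta$ for a small constant $\beta$. Let $T_c$ be the tangent plane of $F$ at $(c,v_0)\in2\Pi$. Taylor's theorem gives, on $Q$,
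$$0.9|u-c|^2-O(\epsilon)\ \le\ F-T_c\ \le\ 1.1|u-c|^2+O(\epsilon). \tag{1}$$
Here the mixed term $O(\sqrt\epsilon\,|u-c|)$ has been absorbed into the other two.

**Blocks of variables.** Assume for now that $p\ge8s^2$, and put $d=2s-1$. Split $\{1,\dots,p\}$ into $8s^2$ blocks of size at most $p/(4s^2)$. Let $S_1,\dots,S_m$ be all the unions of $d$ blocks. Every set of at most $d$ indices lies in some $S_i$, and
$$k:=\max_i|S_i|\le\frac p{2s},\qquad m=\binom{8s^2}{2s-1}\le(14s)^{2s-1}. \tag{2}$$

The next lemma treats one band on one slab. It holds whenever $\beta$ and $r_0$ are sufficiently small constants.

**Lemma 3.2** Let $\epsilon\le\tau\le r^2\le\sigma^2$ and $\sigma\le r_0/2$, and let $\|F-P\|_{C^2(2\Pi)}\le\beta$. Suppose that on the cube of half-side $r$ about each point $(c,v_0)$ with $|c|_\infty\le r_0+\sigma$, the function $F$ is within $O(\tau)$ of a polynomial of degree at most $d$. Suppose that this polynomial, expanded about $(c,v_0)$, agrees with $F$ to second order and has coefficients $O(r^{2-n})$ in each degree $n\ge3$.

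Then there is a collection of $O((\sigma/r)^p)$ tuples of functions $(\psi_1,\dots,\psi_m)$ with the following properties.

1. Each $\psi_i$ is a maximum of $O(\sigma^{-p}(r^2/\tau)^{k/2})$ affine functions. In the original coordinates, their gradients are within $b/4$ of $\nabla f(x_0)$.
2. Each $\psi_i$ satisfies $|\psi_i-F|\lesssim\sigma^2$ on $Q$.
3. Every tuple satisfies $\frac1m\sum_i\psi_i\ge F-O(\tau)$ on $Q$.
4. At each point of $Q$, some tuple satisfies $\frac1m\sum_i\psi_i\le F+O(\tau)$.

**Proof:**

Fix a center $c$, and write $z=u-c$ and $y=v-v_0$. After $T_c$ is subtracted, the given polynomial is $|z|^2$ plus a remainder. The remainder has no terms of degree below two, and its terms $z_lz_{l'}$ have coefficients $O(\beta)$. Divide each term $z_l^2$ of $|z|^2$ equally among the sets $S_i$ which contain $l$. Assign each monomial of the remainder to one set which contains all of its $z$ variables. This produces polynomials $\phi_i(z_{S_i},y)$ such that
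$$F=T_c+\sum_i\phi_i+O(\tau)\qquad\text{for }|z|_\infty,|y|_\infty\le r .$$

The second derivatives of $\phi_i$ are bounded on this cube. Let $a\le0.1$ be a small positive constant. For $|z|_\infty\le ar$ and $y=0$, the Hessian of $\phi_i$ in $z_{S_i}$ is at least $2/m-O(\beta)-O(a)\ge1/m$.

Let $G_{c,i}$ be the maximum of the tangent planes of $\phi_i$ at the points $(z',0)$ with $z'\in(\sqrt\tau\,\mathbf Z)^{S_i}$ and $|z'|_\infty\le ar$. There are $O((r^2/\tau)^{k/2})$ such planes. At a point of $Q$ with $|z|_\infty\le ar$, the function $\phi_i$ exceeds the plane belonging to $z'$ by at least
$$\frac{|z_{S_i}-z'|^2}{2m}-O\big(|y|\,|z_{S_i}-z'|+|y|^2\big)\ \ge\ -O(\tau).$$
For the nearest $z'$, the excess is at most $O(\tau)$. Therefore
$$T_c+\sum_iG_{c,i}=F+O(\tau)\qquad\text{on }Q\cap\{|z|_\infty\le ar\}. \tag{3}$$

The plane belonging to $z'=0$ is identically zero. Every plane has gradient $O(ar)$ and, by convexity, is nonpositive at $(z,y)=0$. Taking $a$ small enough, we may thus assume that the pieces of $mG_{c,i}$ have gradients of length at most $\sigma$, and that
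$$0\le mG_{c,i}\le0.01\,\sigma(|z|_1+\sigma)\qquad\text{on }Q. \tag{4}$$

We now join these local functions together. Put
$$\omega(z)=\frac{3\sigma}4\sum_{l=1}^p\Big(|z_l|-\frac{ar}{15p}\Big)_+ ,$$
which is a maximum of $3^p$ affine functions. Let $c$ range over the points of a translate of $\sigma\mathbf Z^p$ with $|c|_\infty\le r_0+\sigma$, and define
$$H_{c,i}=T_c+mG_{c,i}+\omega(u-c),\qquad \psi_i=\max_cH_{c,i}.$$
Each translate gives one tuple. We choose $O((\sigma/r)^p)$ translates, so that each $u$ satisfies $|u-c|_\infty\le ar/(15p)$ for a center $c$ of one of them.

The count in property 1 is immediate. All gradients differ from $\nabla f(x_0)$ by $O(\beta+r_0)$, which gives the rest of that property.

By (1) and (4), every center satisfies
$$T_c\ \le\ H_{c,i}\ \le\ F-0.9|u-c|^2+0.76\,\sigma|u-c|_1+0.01\,\sigma^2+O(\tau) \tag{5}$$
on $Q$. The right side is at most $F+O(\sigma^2)$. For the nearest center, the left side is at least $F-O(\sigma^2)$. This proves property 2.

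For property 3, take the nearest center $c$, so that $|z|_\infty\le\sigma/2$. If $|z|_\infty\le ar$, use (3) and $\omega\ge0$. Otherwise
$$\omega(z)\ge\tfrac34\sigma\big(|z|_1-ar/15\big)\ge0.7\,\sigma|z|_1\ge1.1|z|^2,$$
and (1) gives $H_{c,i}\ge F-O(\tau)$ for every $i$.

For property 4, take a translate with a center $c$ such that $|z|_\infty\le ar/(15p)$. Then $\omega(z)=0$ and $|z|_1\le\sigma/150$. For any other center $c'$ we have $u-c'=\sigma n+z$, where $n$ is a nonzero integer vector. Since $|n|^2\ge|n|_1\ge1$,
$$|u-c'|^2\ge\tfrac{74}{75}\sigma^2|n|_1,\qquad |u-c'|_1\le\tfrac{151}{150}\sigma|n|_1 .$$
Thus (5) gives $H_{c',i}\le F-0.1\sigma^2+O(\tau)$. On the other hand, (1) gives $H_{c,i}\ge F-0.1\sigma^2-O(\tau)$. Hence $\psi_i\le H_{c,i}+O(\tau)$ at this point, and (3) completes the proof. ∎

**Proof of Theorem 3.1:**

It suffices to achieve error $O(\epsilon)$, since $\epsilon$ can then be rescaled.

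If $p<8s^2$, cover $X$ by cubes of side $\sqrt\epsilon$ and apply Lemma 2.1 to one tangent plane on each cube. This gives $O(\epsilon^{-q/2-4s^2})$ groups of bounded size, which is enough. Assume from now on that $p\ge8s^2$, and fix a patch and a slab $Q$.

*The bands.* Put $J=p$ and
$$\delta=\epsilon^{1/s},\qquad R_j=\delta^{-2^{-j}},\qquad\rho_j=\delta R_j .$$
Then $\rho_0=1$, $R_j^s=\epsilon^{-2^{-j}}$, and $\rho_{j+2}^2=\delta\rho_{j+1}$.

Fix a smooth, compactly supported kernel with integral one whose moments of orders $1,\dots,s-1$ vanish. Let $f^\rho$ be the convolution of $f$ with this kernel at scale $\rho$. On $2\Pi$, Taylor's theorem gives $|\nabla^n(f-f^\rho)|\lesssim\rho^{s-n}$ for $n\le s$. Differentiating the kernel gives $|\nabla^nf^\rho|\lesssim\rho^{s-n}$ for $s\le n\le2s$. Define
$$f_0=f^{\rho_1}-P,\qquad f_j=f^{\rho_{j+1}}-f^{\rho_j}\quad(0<j<J),\qquad f_J=f-f^{\rho_J}.$$
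Then $f=P+\sum_jf_j$, and
$$|\nabla^nf_j|\lesssim\rho_j^{s-n}\quad(n\le s),\qquad|\nabla^nf_j|\lesssim\rho_{j+1}^{s-n}\quad(s\le n\le2s,\ j<J). \tag{6}$$

Let $\lambda_j=A\rho_j^{s-2}$ for $1\le j\le J$, where $A\ge1$ is a large constant. These numbers tend to zero with $\epsilon$, so $\lambda_0:=1-\sum_{j\ge1}\lambda_j\ge1/2$. Put
$$F_j=P+f_j/\lambda_j,\qquad\tau_j=\epsilon/\lambda_j .$$
We have $f=\sum_j\lambda_jF_j$, together with
$$\epsilon\le\tau_j\le\delta^2,\qquad\rho_j^2/\tau_j\lesssim R_j^s. \tag{7}$$
Moreover $\|F_j-P\|_{C^2(2\Pi)}\le\beta$. For $j\ge1$ this follows from (6) when $A$ is large. For $j=0$ the norm is $O(r_0+\rho_1)$, so it suffices to choose $r_0$ small in relation to $\beta$.

*Approximating the bands.* For $j<J$, apply Lemma 3.2 to $F_j$ with $\tau=\tau_j$ and $r=\sigma=\rho_{j+2}$, using Taylor polynomials of degree $2s-1$. By (6), their error is at most a constant times
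$$\lambda_j^{-1}\rho_{j+1}^{-s}\rho_{j+2}^{2s}=\tau_j .$$
Their coefficients of degree $n\ge3$ are $O(\lambda_j^{-1}\rho_j^{s-2}\rho_{j+1}^{2-n})=O(r^{2-n})$, as required. Since $\rho_{j+2}=\delta R_j^{1/4}$, it follows from (2) and (7) that each resulting function $\psi_{j,i}$ has
$$O\big(\delta^{-p}R_j^{-p/4}R_j^{sk/2}\big)=O(\delta^{-p})$$
pieces. There are $O(1)$ tuples for this band.

For $j=J$, apply the lemma with $\tau=\tau_J$, $r=\sqrt{\tau_J}$ and $\sigma=\delta$, using Taylor polynomials of degree two. Their error is $O(r^2)=O(\tau_J)$. Each $\psi_{J,i}$ again has $O(\delta^{-p})$ pieces. The number of tuples is
$$O\big((\delta^2/\tau_J)^{p/2}\big)=O(R_J^{sp/2})=O(\epsilon^{-1}).$$

In all cases, property 2 and (6) give
$$|\psi_{j,i}-P|\lesssim\rho_j^2\qquad\text{on }Q. \tag{8}$$

*The groups.* Choose one tuple for each band. Also choose offsets $t_{j,i}\in\tau_j\mathbf Z$ with $|t_{j,i}|\le C\rho_j^2$, where $C$ is a sufficiently large constant. For each such choice define
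$$g=\max_{j,i}\,(\psi_{j,i}-t_{j,i})+\sum_{j,i}\frac{\lambda_j}m\,t_{j,i}.$$
This is a maximum of $O(\delta^{-p})$ affine functions. A maximum is at least any weighted average, and $\lambda_j\tau_j=\epsilon$. Property 3 therefore gives, everywhere on $Q$,
$$g\ge\sum_{j,i}\frac{\lambda_j}m\psi_{j,i}\ge f-O(\epsilon).$$

Now fix $x\in Q$. For each band choose the tuple supplied by property 4 at $x$. Let $t_{j,i}$ be $\psi_{j,i}(x)-P(x)$ rounded up to a multiple of $\tau_j$. This choice is allowed by (8). The maximum in the definition of $g(x)$ is then at most $P(x)$, so
$$g(x)\le P(x)+\sum_{j,i}\frac{\lambda_j}m\big(\psi_{j,i}(x)-P(x)+\tau_j\big)\le f(x)+O(\epsilon).$$

By (7), the number of functions $g$ for this slab is at most a constant times
$$\epsilon^{-1}\prod_{j=0}^JR_j^{sm}\le\epsilon^{-2m-1}\le\epsilon^{-C_s}.$$
Apply Lemma 2.1 to each of them, for each of the $O(\epsilon^{-q/2})$ slabs. Every resulting group is at least $f-O(\epsilon)$ on $X$, and at every point of $X$ some group is at most $f+O(\epsilon)$. Their minimum is the required network. ∎

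## 4 Lower Bounds

The lower bounds in this section hold even if the weights may have either sign. The first theorem determines the least number of groups. It also shows that a network which uses so few groups gains nothing from higher smoothness.

**Theorem 4.1** For every $f\in\mathcal F$, the least number of groups in a monotonic network of error at most $\epsilon$ is $\Theta(\epsilon^{-q/2})$. Among such networks with $O(\epsilon^{-q/2})$ groups, the least size is $\Theta(\epsilon^{-D/2})$.

**Theorem 4.2** If $p\ge1$, then
$$\sup_{f\in\mathcal F}N(f,\epsilon)\gtrsim\frac{\epsilon^{-q/2-p/s-\kappa}}{\log(1/\epsilon)}$$
with $\kappa=1/12$. If $p\ge s^2$, the same bound holds with $\kappa=s/36$.

In particular, the constant $C_s$ in Theorem 3.1 cannot be replaced by zero, or by any constant independent of $s$.

Choose an interior point of $X$ at which the Hessian of $f_*$ has $p$ positive and $q$ negative eigenvalues. Use orthonormal coordinates $(u,v)$ along the corresponding eigenvectors. Let $\Omega$ be a small cube about this point, with $2\Omega\subset X$. When $\Omega$ and $\mathcal F$ are small, all the Hessians on $2\Omega$ are close to one invertible matrix. Hence there are constants $C,\mu>0$ such that, on $2\Omega$,
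$$|\nabla f(x)-\nabla f(x')|\ge\mu|x-x'|,\qquad\xi^{T}\nabla^2f\,\xi\le C|\xi_u|^2-\mu|\xi_v|^2. \tag{9}$$

We call a group $g$ *admissible* for $f$ if $g\ge f-\epsilon$ on $2\Omega$. Its *contact set* is
$$U=\{x\in\Omega:g(x)\le f(x)+\epsilon\}.$$
In a network of error at most $\epsilon$, every group is admissible, and the contact sets cover $\Omega$. We divide space into *cells* of side $\sqrt\epsilon$, and call a cell a *contact cell* if it meets $U$.

**Lemma 4.3** Let $g$ be admissible and let $\rho\ge\sqrt\epsilon$. A set of diameter $O(\rho)$ meets $O((\rho/\sqrt\epsilon)^p)$ contact cells. In particular, the contact cells have total volume $O(\epsilon^{q/2})$.

**Proof:**

Let $x=(u,v)$ and $x'=(u',v')$ lie in $U$, and let $\bar x$ be their midpoint. Since $g$ is convex,
$$f(\bar x)-\epsilon\le g(\bar x)\le\tfrac12\big(f(x)+f(x')\big)+\epsilon .$$
By (9), this implies $|v-v'|\lesssim|u-u'|+\sqrt\epsilon$. Hence only $O(1)$ contact cells have any given projection on the $u$ coordinates. ∎

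The next lemma shows that a small group fills only a small part of most of its contact cells.

**Lemma 4.4** Let $g$ be admissible with $h$ hyperplanes, and let $0<\theta\le1$. Put $\rho_j=(\theta/h^j)^{1/(p-j+1)}$ for $1\le j\le p$. Except for cells of total volume $O(\theta\epsilon^{q/2})$, every cell $B$ satisfies
$$\operatorname{vol}(U\cap B)\lesssim\epsilon^{D/2}\prod_{j=1}^p\min\Big(1,\frac{\sqrt\epsilon}{\rho_j}\Big).$$

**Proof:**

For each contact cell $B$, choose $x_B\in U\cap B$. Let $T$ be the tangent plane of $f$ at $x_B$, so that $|f-T|\le C_0|x-x_B|^2$ on $2\Omega$. The function
$$g(x)-T(x)+(C_0+1)|x-x_B|^2$$
is at least $|x-x_B|^2-\epsilon$ on $2\Omega$, and is at most $\epsilon$ at $x_B$. Its minimum is therefore attained at an interior point $z$ with $|z-x_B|\le\sqrt{2\epsilon}$. We have $|g(z)-T(z)|\lesssim\epsilon$, and $g$ has a subgradient $e=\nabla f(x_B)+O(\sqrt\epsilon)$ at $z$.

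By Carathéodory's theorem, $e=\sum_{i=0}^D\lambda_iw_i$ is a convex combination of the gradients of hyperplanes $\ell_0,\dots,\ell_D$ which attain the maximum at $z$. Repetitions are allowed, and we arrange that $\lambda_0\ge1/(D+1)$. The affine function $\sum_i\lambda_i\ell_i$ is within $O(\epsilon)$ of $T$ on $B$. Thus
$$\sum_i\lambda_i(g-\ell_i)\lesssim\epsilon\qquad\text{on }U\cap B .$$
Every term is nonnegative, and in particular $g-\ell_0\lesssim\epsilon$ there. Writing $\gamma_i=\lambda_i(w_i-w_0)$, we obtain
$$|\gamma_i\cdot(x-z)|=\lambda_i|\ell_i(x)-\ell_0(x)|\lesssim\epsilon\qquad(x\in U\cap B).$$

Order $\gamma_1,\dots,\gamma_D$ greedily, each time taking the vector farthest from the span of its predecessors. Let $r_j$ be this distance at step $j$. In the associated orthonormal basis, $\gamma_j\cdot\xi$ equals $r_j\xi_j$ plus a linear function of $\xi_1,\dots,\xi_{j-1}$. Fubini's theorem gives
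$$\operatorname{vol}(U\cap B)\lesssim\prod_{j=1}^D\frac{\epsilon}{\max(\sqrt\epsilon,r_j)}. \tag{10}$$
Also, $e=w_0+\sum_i\gamma_i$, and every $\gamma_i$ is within $r_j$ of the span of $\gamma_1,\dots,\gamma_{j-1}$. Consequently $\nabla f(x_B)$ is within $O(\sqrt\epsilon+r_j)$ of the affine hull of $w_0,\dots,w_{j-1}$.

Consider an index $j\le p$ with $\rho_j\ge\sqrt\epsilon$. Call $B$ exceptional if $\nabla f(x_B)$ is within $\rho_j$ of the affine hull of some $j$ weight vectors of the group. There are at most $h^j$ such hulls. For each one, the relevant part of the bounded set $\nabla f(\Omega)$ is covered by $O(\rho_j^{1-j})$ balls of radius $\rho_j$. By (9) and Lemma 4.3, each ball accounts for $O((\rho_j/\sqrt\epsilon)^p)$ cells. The exceptional cells thus have total volume
$$O\big(h^j\rho_j^{p-j+1}\epsilon^{q/2}\big)=O(\theta\epsilon^{q/2}).$$
A contact cell which is not exceptional for any such $j$ satisfies $\max(\sqrt\epsilon,r_j)\gtrsim\max(\sqrt\epsilon,\rho_j)$ for all $j\le p$. Substituting in (10) completes the proof. ∎

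**Proof of Theorem 4.1:**

On each slab of Section III, take the maximum of the tangent planes of $f$ at the points $(c,v_0)$, where $c$ runs over a grid of spacing $\sqrt\epsilon$. By (1), this is within $O(\epsilon)$ of $f$ on the slab. Lemma 2.1 then gives $O(\epsilon^{-q/2})$ groups of $O(\epsilon^{-p/2})$ hyperplanes.

Conversely, the contact sets cover $\Omega$, so Lemma 4.3 gives $K\gtrsim\epsilon^{-q/2}$. This finishes the proof if $p=0$. Otherwise, suppose that $K\le A\epsilon^{-q/2}$ for a constant $A$. Keeping only the first factor in Lemma 4.4, we have
$$\operatorname{vol}(U)\lesssim\epsilon^{q/2}\big(\theta+\sqrt\epsilon\,(h/\theta)^{1/p}\big).$$
Sum over the groups and use Jensen's inequality. For a network of size $N$, this gives
$$1\lesssim A\Big(\theta+\sqrt\epsilon\,\big(N/(K\theta)\big)^{1/p}\Big).$$
Taking $\theta$ to be a small constant yields $N\gtrsim K\epsilon^{-p/2}\gtrsim\epsilon^{-D/2}$, with constants depending on $A$. ∎

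**Proof of Theorem 4.2:**

Put $\alpha=p/s+\kappa$. We first check that
$$\sum_{j=1}^p\Big(\frac12-\frac{j\alpha}{p-j+1}\Big)_+\ge\kappa. \tag{11}$$
When $\kappa=1/12$, the first term alone is at least $1/2-1/3-1/12=1/12$. This also covers $\kappa=s/36$ for $s=3$.

Suppose then that $s\ge4$, $p\ge s^2$ and $\kappa=s/36$. Put $\nu=(\alpha+1/2)/p$, so that $\nu\le5/(4s)$. The $j$th term of (11) is at least $(1/2-j\nu)_+$, and this last expression vanishes for $j>p$. By the trapezoid inequality for a convex function, the sum is at least
$$\frac1{8\nu}-\frac14\ge\frac s{10}-\frac14\ge\frac s{36}.$$

*A random target.* On each cell, $f_*$ is within $O(\epsilon)$ of an affine function. Hence there is a constant $L$ with the following property: if a convex function is at most $f_*+\epsilon$ on a subset of a cell, then it is at most $f_*+L\epsilon$ on the convex hull of that subset.

Let $\delta=A\epsilon^{1/s}$, where $A$ is a large constant. Place $\Theta(\delta^{-D})$ disjoint *boxes* of side $\delta$ in $\Omega$. On each box place a rescaled copy of a fixed smooth bump, supported in the box and equal to $(L+2)\epsilon$ on its *middle*, the concentric cube of side $\delta/2$. Form $f$ by adding each bump to $f_*$ independently with probability $1/2$. The perturbation has $C^s$ norm $O(A^{-s})$, so $f\in\mathcal F$ when $A$ is large. Call a box *low* if its bump is omitted.

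Put $n=D/2+q/2+\alpha$. By John's ellipsoid theorem, every convex subset of $\Omega$ of volume at least $\epsilon^n$ contains a ball of radius $\gtrsim\epsilon^n$. There is therefore a grid $Z\subset\Omega$ which meets all such sets and has $\log|Z|\lesssim\log(1/\epsilon)$.

For any group $g$, let $\mathcal T(g)$ be the set of boxes whose middle contains a point of $Z$ at which $g\le f_*+L\epsilon$. This set does not depend on the random choices. If $g$ is admissible for $f$, then every box in $\mathcal T(g)$ is low, because in the middle of any other box $g\ge f_*+(L+1)\epsilon$.

For a single hyperplane, the conditions $w\cdot z-t\le f_*(z)+L\epsilon$, with $z\in Z$, define $|Z|$ half-spaces in the parameter space $\mathbf R^{D+1}$. They can be satisfied in at most $R=O(|Z|^{D+1})$ patterns. Groups with $h$ hyperplanes therefore give at most $R^h$ different sets $\mathcal T(g)$. The probability that some such set has more than $h\log_2(8R)$ boxes, all of them low, is at most $8^{-h}$. These probabilities sum to at most $1/7$.

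With probability at least $1/2$, at least half the boxes are low. We can thus fix an $f$ for which at least half the boxes are low and every admissible group with $h$ hyperplanes satisfies
$$|\mathcal T(g)|\lesssim h\log(1/\epsilon). \tag{12}$$

*The contribution of one group.* Let $Y$ be the union of the concentric cubes of side $\delta/4$ in the low boxes. Then $\operatorname{vol}(Y)\gtrsim1$. We claim that every admissible group satisfies
$$\operatorname{vol}(U\cap Y)\lesssim h\,\epsilon^{q/2+\alpha}\log(1/\epsilon). \tag{13}$$

If $h\ge\epsilon^{-\alpha}$, this follows from Lemma 4.3. Otherwise apply Lemma 4.4 with $\theta=h\epsilon^\alpha$. The exceptional cells contribute $O(h\epsilon^{q/2+\alpha})$. The cells with $\operatorname{vol}(U\cap B)<\epsilon^n$ contribute $O(\epsilon^{n-D/2})=O(\epsilon^{q/2+\alpha})$.

Consider any other cell $B$ which meets $U\cap Y$. Since $\rho_j\ge\epsilon^{j\alpha/(p-j+1)}$, Lemma 4.4 and (11) give
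$$\operatorname{vol}(U\cap B)\lesssim\epsilon^{D/2+\kappa}.$$
Since $\sqrt\epsilon/\delta\to0$, the cell lies in the middle of a low box. The convex hull of $U\cap B$ contains a point of $Z$, so by the choice of $L$ this box belongs to $\mathcal T(g)$. By Lemma 4.3 and (12), these cells together contribute at most a constant times
$$h\log(1/\epsilon)\,(\delta/\sqrt\epsilon)^p\,\epsilon^{D/2+\kappa}\lesssim h\,\epsilon^{q/2+\alpha}\log(1/\epsilon).$$
This proves (13). The contact sets of an approximating network cover $Y$, so summing (13) over its groups proves the theorem. ∎

## 5 Reversing the Maximum and Minimum

A *reversed network* takes the minimum within each group and the maximum across groups. The reflection $f(x)\mapsto-f(\mathbf 1-x)$ preserves monotonicity, exchanges the two architectures, and negates the Hessian eigenvalues.

For an open dense set of targets, both $f_*$ and its reflection have a type, and we assume this here. Our theorems then hold for reversed networks with $q$ replaced by $q^*$, the largest number of *positive* Hessian eigenvalues on $X$, and $p$ replaced by $D-q^*$. Table 1 collects the results.

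| Model | groups | planes per group | size |
|---|---|---|---|
| Monotonic network, fewest groups | $q/2$ | $(D-q)/2$ | $D/2$ |
| Monotonic network of Theorem 3.1 | $q/2+O_s(1)$ | $(D-q)/s$ | $q/2+(D-q)/s+O_s(1)$ |
| Its reversed counterpart | $q^*/2+O_s(1)$ | $(D-q^*)/s$ | $q^*/2+(D-q^*)/s+O_s(1)$ |

Table 1: Exponents of $1/\epsilon$. In the last two rows, the size exponent is optimal for that architecture in the worst case over $\mathcal F$, up to the $O_s(1)$ term.

The architecture with the smaller of $q$ and $q^*$ thus has the smaller size exponent, up to a margin which depends only on $s$. For infinitely differentiable targets, a comparison can be made for each individual target.

**Corollary 5.1** If $f_*$ is infinitely differentiable and $D\ge3$, then
$$\epsilon^{-q/2}\lesssim N(f_*,\epsilon)\lesssim\epsilon^{-q/2-CD\log\log D/\log D},$$
where $C$ is an absolute constant. The same bounds hold for reversed networks with $q^*$ in place of $q$.

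**Proof:**

The lower bound is part of Theorem 4.1. For large $D$, apply Theorem 3.1 with $s=\lfloor\log D/(4\log\log D)\rfloor$, for which $C_s\le\sqrt D$. The remaining values of $D$ are covered by the upper bound in Theorem 4.1, after increasing $C$. ∎

When the Hessian is nonsingular throughout $X$, we have $q+q^*=D$. The better architecture then has exponent at most $D/4+o(D)$, about half the classical exponent. For a target with positive definite Hessian, the monotonic network has exponent $o(D)$, while the reversed network has exponent $D/2$.

## 6 Conclusion

The two layers of a monotonic network have different jobs. Concave directions must be paid for with groups, at a rate which higher smoothness does not improve. Convex directions can be paid for with hyperplanes inside a group, at the full rate $1/s$ per direction. Knowledge of curvature therefore does guide the design, as Sill suggested. The obvious design for a convex target, a single group, is nevertheless far from optimal in high dimension.

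Several questions remain. Our results concern the limit $\epsilon\to0$, and the multiplicative constants depend on $D$. The additive constant $C_s$ is very large, so Theorem 3.1 improves on the classical exponent only when $p$ is large. Its best value lies between $s/36$ and $(14s)^{2s}$, and narrowing this range would also sharpen Corollary 5.1. The upper bounds carry over to root-mean-square error, but the lower bounds have been proved only for uniform error. Finally, we have not shown that gradient-based training can find networks of the size constructed here.
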